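# The Sample Complexity of Two-Stage Importance Sampling for Convex Rare Events with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors in the exponent, how many model evaluations two-stage importance sampling needs when no parametric family is imposed. The model has $n$ inputs with a known log-concave density and a concave performance function. We give a nonparametric cross-entropy algorithm that estimates an upper tail probability $\ell$ to relative error $1/n$, with probability $1-1/n$, from $\exp(O(\sqrt n\ln^2 n))$ evaluations times a factor nearly linear in $\ln(1/\ell)$. Conversely, for Gaussian inputs, every two-stage procedure needs $\exp(\Omega(\sqrt n))$ evaluations on some such event with $\ell\ge n^{-n}$, whatever its family and training rule. The upper bound counts evaluations, not arithmetic. It rests on a new approximation theorem: up to a dilation by $1+\delta$ and a polynomially small error, the isotropic log-concave distributions fall into only $\exp\exp(\delta^{-1}\,\mathrm{polylog}\,n)$ classes for the convex order.

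## 1 Introduction

Reliability and deadline questions often reduce to a small probability $\ell=P(\mathcal M(Y)\ge x)$, where $Y$ is a vector of $n$ random inputs and each evaluation of $\mathcal M$ is a simulation run. Crude Monte Carlo takes about $1/\ell$ runs. Adaptive *importance sampling* (IS) first spends some runs on learning a better sampling density and then averages likelihood ratios under it. In the *cross-entropy* (CE) method, as developed by Homem-de-Mello and Rubinstein [18], that density is learned within a parametric family along a sequence of increasing levels. At the end of [18] they propose to explore the nonparametric setting.

Behind that proposal lies a basic question. Parametric families can need exponentially many samples in high dimension. Is this a defect of the families, or of learning a change of measure at all?

Comparisons of CE with variance minimization [10] stay inside a given family. Semiparametric CE is efficient for various tail probabilities of sums [7]. The effect of dimension on exponential tilting is studied in [1], and the sample size needed with a *given* density in [2, 3, 12]. Nonparametric IS [27] relies on density estimation, and the known guarantees for estimating even a log-concave density require a sample exponential in $n$ [24]. Convex sets can be learned under the Gaussian measure from $n^{O(\sqrt n)}$ examples [22], but to a fixed *additive* error, which says nothing about a rare event.

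This paper answers the question for log-concave inputs and concave $\mathcal M$. The worst-case number of runs is $\exp(n^{1/2+o(1)})$. A nonparametric CE algorithm attains it, and no two-stage IS procedure does better. We know of no earlier subexponential bound for IS on this class, nor of a superpolynomial lower bound covering all families and training rules.

The main ingredient is a theorem on log-concave distributions. Each of them lies, in the convex order, between two nearby random vectors that are essentially low-degree polynomials of a Gaussian vector.

Section 2 states the results, and section 3 proves the approximation theorem. The algorithm is described in section 4 and analyzed in section 5. Section 6 proves the lower bound. Throughout, $c$ and $C$ denote positive universal constants, and $\|\cdot\|$ is the operator norm.

## 2 Background and Main Results

### 2.1 Two-Stage Importance Sampling

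Let $Y$ have a known density $f$ on $\mathbb R^n$, $n\ge2$, and suppose that $\ell=P(\mathcal M(Y)\ge x)>0$.

**Assumption A:** *The density $f$ is log-concave and $\mathcal M:\mathbb R^n\to\mathbb R$ is concave.*

This covers independent exponential or uniform inputs and correlated normal inputs. It covers minima, sums and shortest path lengths. After a change of sign, it also covers the probability that a flow line finishes by a deadline.

The *zero-variance density* is $g^*=fI_{\{\mathcal M\ge x\}}/\ell$. A *two-stage procedure* first makes $N_1$ calls. A call is an evaluation of $\mathcal M$ at an adaptively chosen point or, where we say so, an independent draw from $g^*$, as in the improved CE method of [11]. The procedure then selects a density $g$ in any manner, draws $Y_1,\dots,Y_{N_2}$ independently from $g$, and returns

$$\hat\ell=\frac1{N_2}\sum_{i=1}^{N_2}I_{\{\mathcal M(Y_i)\ge x\}}\frac{f(Y_i)}{g(Y_i)}.\tag{2.1}$$

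Its *cost* is $N_1+N_2$. Computations that do not involve $\mathcal M$ are not counted. The CE method selects $g$ by maximizing a sample version of $\int g^*\ln g$ over a family.

**Example 2.1** Let $n$ be even, let the inputs be independent and uniform on $[0,1]$, and take $\mathcal M(y)=\min_i(y_{2i-1}+y_{2i})$ and $x=1$. The kernel $\sqrt2\,I_{\{y+y'\ge1\}}$ has norm $b=2\sqrt2/\pi$ on $L^2[0,1]$. Hence every product density $g$ has $\int\sqrt{g^*g}\le b^{n/2}$, and $E\sqrt{\hat\ell/\ell}\le\sqrt{N_2}\,b^{n/2}$. So $P(\hat\ell\ge\ell/2)\ge1/2$ requires $N_2\ge1.11^n/8$, even if the marginals are completely free.

### 2.2 Main Results

**Theorem 2.1** *Suppose that Assumption A holds, and put $L=2+\ln(1/\ell)$. Algorithm 4.1, with $k=\lceil\sqrt n/\ln^2n\rceil$, is a two-stage procedure whose calls are all evaluations of $\mathcal M$. With probability at least $1-1/n$, it returns $\hat\ell$ with $|\hat\ell/\ell-1|\le1/n$ at cost at most*
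$$\exp(C\sqrt n\ln^2n)\,L\ln L.$$

The algorithm needs neither a bound on $\ell$ nor a point of the event. If draws from $g^*$ are available, effort can be traded between the stages.

**Theorem 2.2** *Suppose that Assumption A holds and $1\le k\le\sqrt n$. There is a two-stage procedure that uses $N_1\le\exp(Ck\ln^4n)$ draws from $g^*$, has $N_2\le\exp(C(n/k)\ln n)$, and achieves $|\hat\ell/\ell-1|\le1/n$ with probability at least $1-1/n$.*

In both theorems, the exponents are optimal up to logarithmic factors.

**Theorem 2.3** *Let $f$ be the standard normal density, let $n$ be sufficiently large, and let $C\ln n\le k\le\sqrt n$. Consider any two-stage procedure, with calls of both kinds, such that*
$$N_1\le e^{k/30},\qquad N_2\le e^{n/(400k)}.$$
*Then there is a concave $\mathcal M$ with $\ell=P(\mathcal M(Y)\ge0)\ge n^{-n}$ for which $P(\hat\ell\ge\ell/2)\le1/10$.*

Consider the least budget that guarantees relative error $1/2$, with probability $1/2$, on all models satisfying Assumption A and $\ell\ge n^{-n}$. By Theorems 2.1 and 2.3, for large $n$ it lies between $\exp(c\sqrt n)$ and $\exp(C\sqrt n\ln^2n)$. Moreover, a first stage of polynomial size forces $N_2\ge\exp(\Omega(n/\ln n))$ in the worst case.

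## 3 Approximation of Log-Concave Distributions

In this section the dimension is $d\ge2$, the letter $x$ denotes a point, and $Z,W$ are independent standard normal vectors in $\mathbb R^d$. A random vector is *isotropic* if it has mean zero and identity covariance. Write $X\preceq_\eta X'$ if
$$E\varphi(X)\le E\varphi(X')+\eta\quad\text{for all convex 1-Lipschitz }\varphi.$$
The errors add under composition of such relations, and a coupling with $E|X-X'|\le\eta$ gives the relation in both directions.

**Theorem 3.1** *Let $0<\delta\le1$ and $0<\eta\le1/10$. The isotropic log-concave distributions on $\mathbb R^d$ can be divided into at most*
$$\exp\exp\big(C\delta^{-1}\ln^4(d/\eta)\big)$$
*classes so that $X\preceq_\eta(1+\delta)X'$ whenever $X$ and $X'$ belong to the same class.*

We write $X$ as a function of Gaussian vectors and smooth that function. Smoothing moves it down in the convex order. The key point, Lemma 3.4, is that a correction of size proportional to the smoothing time, rather than to its square root, moves it back up.

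Put $R=C_0d/\eta$ with $C_0$ a large constant. Call $X$ *regular* if $EX=0$, $\|\mathrm{Cov}\,X-I\|\le1/10$, and its density is the restriction of a smooth positive log-concave function to a ball of radius $R$.

Every isotropic log-concave vector can be coupled with a regular one at expected distance at most $C\eta$. Indeed, add $\eta Z/\sqrt d$, condition on the norm being at most $R$, and recenter. The discarded probability is at most $2d/R^2$, and one-dimensional marginals have bounded fourth moments. It therefore suffices to prove the theorem for regular vectors, with $C\eta$ in place of $\eta$. Fix a regular $X$, with law $\mu$.

### 3.1 Conditioning on a Gaussian Observation

We use Eldan's stochastic localization [14]; see [20] for an exposition. Let
$$\mu_{r,y}(dx)\propto e^{\langle y,x\rangle-r|x|^2/2}\mu(dx),\qquad \theta_r=rX+B_r,$$
where $B$ is an independent Brownian motion. The law of $X$ given the path of $\theta$ up to time $r$ is $\mu_{r,\theta_r}$. Its mean $a_r$ and covariance $\Sigma_r$ satisfy
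$$da_r=\Sigma_r\,d\tilde B_r,\qquad d\Sigma_r=\sum_iH_i\,d\tilde B^i_r-\Sigma_r^2\,dr.$$
Here $\tilde B$ is a Brownian motion, and $H_i$ is the conditional mean of $\bar X_i\bar X\bar X^T$, where $\bar X=X-a_r$. The bounded support and the Brascamp–Lieb inequality give $\|\mathrm{Cov}\,\mu_{r,y}\|\le\min(R^2,1/r)$.

We also use Klartag's theorem [19]: a log-concave vector with covariance $\Sigma$ satisfies
$$\mathrm{Var}\,h\le C\ln d\,\|\Sigma\|\,E|\nabla h|^2\quad\text{for all smooth }h.\tag{3.1}$$

Parts (a) and (b) below follow known arguments [4, 15, 20], and (c) uses the flow of Kim and Milman [21].

**Lemma 3.2** *Let $p=\eta^2/(11dR^4)$ and $s=c/\ln^2(d/\eta)\le1/20$, with $c$ small enough. Then:*

*(a) $P(\sup_{r\le s}\|\Sigma_r-I\|\ge1/2)\le p$;*

*(b) $(\sqrt s/2)Z\preceq_\eta X$;*

*(c) there is a smooth $F:\mathbb R^d\to\mathbb R^d$ such that $\sqrt sF(W)$ has the law of $\theta_s$, $\|DF\|^2\le eR^2$ everywhere, and $P(\|DF(W)\|^2>2)\le2sR^2p$.*

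**Proof.** (a) Let $\tau$ be the first time at which $\|\Sigma_r-I\|=1/2$. For a unit vector $v$, put $H=\sum_iv_iH_i$. By symmetry of third moments, $\langle\sum_iH_i^2v,v\rangle=\mathrm{tr}\,H^2$. Under the conditional law, Cauchy–Schwarz and (3.1) give
$$(\mathrm{tr}\,H^2)^2=\big(E\langle v,\bar X\rangle\langle H\bar X,\bar X\rangle\big)^2\le C\ln d\,\|\Sigma_r\|^3\,\mathrm{tr}\,H^2.$$
So $\sum_iH_i^2\le\sigma^2I$ before $\tau$, with $\sigma^2=C\ln d$.

Let $N$ be the martingale part of $\Sigma$, started at zero and stopped at $\tau$. The second derivative of $N\mapsto\mathrm{tr}\,e^{\lambda N}$ in direction $H$ is at most $\lambda^2\mathrm{tr}(e^{\lambda N}H^2)$. Hence $e^{-\lambda^2\sigma^2r/2}\,\mathrm{tr}\,e^{\lambda N_r}$ is a supermartingale for every real $\lambda$. The drift of $\Sigma$ contributes at most $9s/4$, so $\tau\le s$ forces $\|N\|$ to reach $1/5$. Thus $P(\tau\le s)\le2d\exp(-1/(50\sigma^2s))\le p$.

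(b) Let $\Gamma_r=\Sigma_r$ before $\tau$ and $\Gamma_r=I$ afterwards, and put $\xi_r=\int_0^r\Gamma\,d\tilde B$. The function $h(r,x)=E\varphi(x+\frac12\sqrt{s-r}\,Z)$ is convex in $x$, and $\Gamma_r^2\ge I/4$. By Itô's formula, $h(r,\xi_r)$ is a submartingale, whence $(\sqrt s/2)Z\preceq_0\xi_s$. Moreover, $E|\xi_s-a_{s\wedge\tau}|\le\sqrt{dsp}\le\eta$, and $a_{s\wedge\tau}\preceq_0X$ by Jensen's inequality.

(c) The laws of $vX+Z$, $0\le v\le\sqrt s$, are transported by the velocity field $\xi\mapsto E[X\mid vX+Z=\xi]$. This field is smooth and bounded, with bounded Jacobian $v\,\mathrm{Cov}\,\mu_{v^2,v\xi}$. Let $F_v$ be its flow and $F=F_{\sqrt s}$. By Grönwall's inequality,
$$\|DF(w)\|^2\le\exp\int_0^s\kappa_r(w)\,dr,\qquad \kappa_r(w)=\|\mathrm{Cov}\,\mu_{r,\sqrt rF_{\sqrt r}(w)}\|.$$
The bound $\kappa_r\le\min(R^2,1/r)$ gives $\|DF\|^2\le eR^2$. If $\|DF\|^2>2$, then $\int_0^s\kappa_rI_{\{\kappa_r>3/2\}}dr\ge1/2$. Since $\kappa_r(W)$ has the law of $\|\Sigma_r\|$, this integral has mean at most $sR^2p$. Markov's inequality finishes the proof. ■

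### 3.2 A Two-Point Inequality

Let $T_y=\nabla\psi_y$, with $\psi_y$ convex, be the Brenier map carrying the law of $Z$ to $\mu_{s,y}$. The densities are smooth and positive and the supports are convex, so $T_y$ is a smooth diffeomorphism onto the open supporting ball [8, 13]. On that ball, $\mu_{s,y}\propto e^{\langle y,x\rangle-U(x)}$ with $\nabla^2U\ge sI$. Caffarelli's contraction theorem [9] then gives $0<DT_y\le s^{-1/2}I$.

We need to know that $T_y$ moves little with $y$ in the directions that it compresses strongly. The following inequality was suggested by Kolesnikov's curvature bound for Hessian metrics [23].

**Lemma 3.3** *For all $y,y',z,z'$,*
$$\langle T_y(z)-T_{y'}(z'),\,z-z'\rangle\ge-\frac{|y-y'|^2}{2s^{3/2}}.\tag{3.2}$$

**Proof.** Fix $y,y'$ and call the left side $\Phi(z,z')$. Write $x=T_y(z)$ and $x'=T_{y'}(z')$. By translation, assume that the ball is centered at the origin.

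We first show that a negative infimum of $\Phi$ is attained. The gradient of the conjugate $\psi_y^*$ carries $\mu_{s,y}$, whose density is bounded below on the ball, to the normal law. It therefore lies in every $L^q$ of the ball, $q<\infty$, and $\psi_y^*$ is uniformly continuous there by Morrey's inequality. Since $x$ maximizes $\langle\cdot,z\rangle-\psi_y^*$,
$$0\le R|z|-\langle x,z\rangle\le\psi_y^*(Rz/|z|)-\psi_y^*(x).$$
The right side is bounded, so $x-Rz/|z|\to0$ as $|z|\to\infty$. The right side then tends to zero. The same holds for $x',z'$. Now
$$\Phi\ge-(R|z|-\langle x,z\rangle)-(R|z'|-\langle x',z'\rangle)+(R-|x'|)|z|+(R-|x|)|z'|.$$
If both points tend to infinity, then $\liminf\Phi\ge0$. If one does and the other stays bounded, then $\Phi\to\infty$. This proves attainment.

At a minimizer, put $u=x-x'$, $v=z-z'$, $A=DT_y(z)$ and $A'=DT_{y'}(z')$. The first-order conditions are $Av=A'v=-u$. The second-order condition in direction $(q,q')$ is
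$$\langle(\partial_vA)q,q\rangle-\langle(\partial_vA')q',q'\rangle+2\langle Aq-A'q',q-q'\rangle\ge0.$$
Choose a basis with $\langle Aq_i,q_j\rangle=\delta_{ij}$ and $\langle A'q_i,q_j\rangle=m_i^2\delta_{ij}$, $m_i>0$, and put $q_i'=q_i/m_i$. For $(q_i,q_i')$, the last inner product is $-(1-m_i)^2/m_i\le0$. Summing over $i$ gives
$$\mathrm{tr}(A^{-1}\partial_vA)\ge\mathrm{tr}(A'^{-1}\partial_vA').$$

The change of variables formula reads $\ln\det A=-|z|^2/2+U(x)-\langle y,x\rangle+\text{const}$, and similarly for $A'$. Differentiating both identities in direction $v$, we obtain
$$0\le-|v|^2-\langle\nabla U(x)-\nabla U(x'),u\rangle+\langle y-y',u\rangle.$$
Thus $|v|^2+s|u|^2\le|y-y'||u|$. It follows that $|u|\le|y-y'|/s$ and $|v|\le|y-y'|/(2\sqrt s)$, which proves (3.2). ■

Taking $z'=z+\frac12\sqrt s\,(T_y(z)-T_{y'}(z))$ in (3.2), and using the contraction bound, shows that $T_y(z)$ is uniformly Lipschitz in $y$. Consequently,
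$$T(w,z):=T_{\sqrt sF(w)}(z)$$
is bounded and Lipschitz, and $T(W,Z)$ has the law of $X$.

Put $A=\partial_zT$ and $J=\partial_wT$. At points of differentiability, (3.2) gives
$$\langle Av+Jq,v\rangle\ge-\|DF\|^2|q|^2/(2\sqrt s)\quad\text{for all }q,v.$$
Optimizing over $q$ yields $JJ^T\le2s^{-1/2}\|DF\|^2A$. Also $A^2\le s^{-1/2}A$. Therefore, almost everywhere,
$$DT\,DT^T\le\kappa A+\varepsilon I,\qquad\kappa=\frac5{\sqrt s},\quad\varepsilon=\frac2s\|DF\|^2I_{\{\|DF\|^2>2\}}.\tag{3.3}$$
By Lemma 3.2(c), $E\varepsilon\le11R^4p=\eta^2/d$.

### 3.3 Smoothing

Let $Q_t=e^{t\mathcal L}$ be the Ornstein–Uhlenbeck semigroup on $\mathbb R^{2d}$, acting on each component. Functions below are evaluated at $(W,Z)$. The next proof adapts the interpolation behind Hargé's convex/log-concave inequality [17].

**Lemma 3.4** *With $b(t)=\kappa(e^t-1)$, for all $t\ge0$,*
$$Q_tT\ \preceq_0\ X\ \preceq_{2\eta}\ Q_tT+b(t)Z.$$

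**Proof.** The first relation is Jensen's inequality. For the second, replace $\varphi$ by $\tilde\varphi=E\varphi(\cdot+\eta Z/\sqrt d)$. This function is convex, with $\varphi\le\tilde\varphi\le\varphi+\eta$ and $\Delta\tilde\varphi\le d/\eta$.

Put $S_r=Q_rT+b(r)z$, $D_r=D(Q_rT)=e^{-r}Q_rDT$ and $A_r=e^{-r}Q_rA$. By Jensen's inequality and (3.3),
$$D_rD_r^T\le\kappa A_r+(Q_r\varepsilon)I.$$
Gaussian integration by parts gives, for $r>0$,
$$\begin{aligned}\frac d{dr}E\tilde\varphi(S_r)&=E\langle\nabla\tilde\varphi(S_r),\mathcal LQ_rT+b'Z\rangle\\&=E\,\mathrm{tr}\Big(\nabla^2\tilde\varphi(S_r)\big[(b'-b)A_r+bb'I-D_rD_r^T\big]\Big).\end{aligned}$$
Since $b'-b=\kappa$, the bracket is at least $-(Q_r\varepsilon)I$. In fact the factor $e^{-r}$ in $D_r$ allows $e^{-2r}Q_r\varepsilon$ in place of $Q_r\varepsilon$. The derivative is thus at least $-e^{-2r}(d/\eta)E\varepsilon\ge-\eta e^{-2r}$. Integrate over $[0,t]$. ■

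**Proof of Theorem 3.1.** Take $t=\delta s/20$, so that $b(t)\le\delta\sqrt s/2$. Let $K=\lceil t^{-1}\ln(2d/\eta)\rceil$. Since $E|T|^2\le2d$, discarding the Hermite components of $Q_tT$ of degree above $K$ changes it in $L^2$ by at most $e^{-tK}\sqrt{2d}\le\eta$.

The truncations lie in a ball of radius $\sqrt{2d}$ in a space of dimension $m\le d(2d+1)^K$. Divide that ball into at most $(Cd/\eta)^m$ cells of diameter $\eta$, and classify regular vectors by their cell. Since $\ln m\le C\delta^{-1}\ln^4(d/\eta)$, the number of classes is as claimed.

Suppose that $X$ and $X'$ are in one class, with maps $T$ and $T'$. Then $E|Q_tT-Q_tT'|\le3\eta$, so Lemma 3.4 gives $X\preceq_{5\eta}Q_tT'+b(t)Z$. Put $\varphi_\delta=\varphi((1+\delta)\,\cdot)$. By convexity,
$$E\varphi(Q_tT'+b(t)Z)\le\frac{E\varphi_\delta(Q_tT')+\delta\,E\varphi_\delta(b(t)Z/\delta)}{1+\delta}\le E\varphi_\delta(X')+\eta.$$
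The last step uses Lemmas 3.4 and 3.2(b) for $X'$. Hence $X\preceq_{6\eta}(1+\delta)X'$. ■

## 4 Basic Algorithm

### 4.1 The Sampling Family

Append to $Y$ the variable $U=-\ln f(Y)+\mathcal E$, where $\mathcal E$ is an independent standard exponential. The pair $(Y,U)$ has density $e^{-u}$ on a convex subset of $\mathbb R^d$, where now $d=n+1$. Denote its law by $P$.

Put $\ell(\gamma)=P(\mathcal M\ge\gamma)$ and $P_\gamma=P(\cdot\mid\mathcal M\ge\gamma)$. Under Assumption A, $P_\gamma$ is log-concave for $-\infty\le\gamma\le x$. Fix
$$\beta=\frac1{d^2},\qquad\eta=\frac1{10n^2},\qquad\zeta=\frac{\beta\eta}8.$$
For a convex set $H$, let $H^+=(1+\beta)H-\beta H$, a Minkowski combination that contains $H$.

**Proposition 4.1** *For $1\le k\le d$, there is a class $\mathcal H$ of closed convex subsets of $\mathbb R^d$, depending only on $n$ and $k$, with Vapnik–Chervonenkis (VC) dimension at most*
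$$V=\exp(Ck\ln^4n)$$
*and with the following property. Under Assumption A, for every $\gamma\le x$, some $H\in\mathcal H$ satisfies*
$$P_\gamma(H^c)\le\zeta,\qquad P(H^+)\le\tfrac12B\,\ell(\gamma),\qquad B=\exp(3d/k+C\sqrt n\ln n).$$

**Proof.** Apply Theorem 3.1 with $\delta=1/k$ and error $\eta_1=(\zeta/80)^2d^{-3}$. We use the theorem of Bobkov and Madiman [5]: if $X$ has a log-concave density $q$ and entropy $h$, then
$$P(|\ln q(X)+h|\ge t\sqrt d)\le2e^{-ct}.\tag{4.1}$$
Choose $w=C\sqrt n\ln n$ so that a deviation of size $w$ has probability at most $\eta_1$.

For isotropic log-concave $X$, call a compact convex set $K$ a *core* if $P(X\notin K)\le2\eta_1$ and $K$ lies in the centered ball of radius $\sqrt{d/\eta_1}$. The intersection of that ball with the closure of $\{q\ge e^{-h-w}\}$ is a core of volume at most $e^{h+w}$.

Every core contains the centered ball of radius $1/10$. Indeed, a one-dimensional isotropic log-concave variable has density at most $1$ and is positive with probability at least $1/e$. So it exceeds $1/10$ with probability more than $2\eta_1$.

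In each class, choose a member $X'$ and a core $K'$ of $X'$ whose volume is at most twice the infimum over all cores of all members. For any $X$ in that class,
$$E\,\mathrm{dist}(X,(1+\delta)K')\le2E\,\mathrm{dist}(X',K')+\eta_1\le4\sqrt{d\eta_1}.$$
The set $(1+2\delta)K'$ contains the $\delta/10$-neighborhood of $(1+\delta)K'$. Hence
$$P(X\notin(1+2\delta)K')\le40d\sqrt{d\eta_1}=\zeta/2.$$
A net of normal directions gives a polytope between $(1+2\delta)K'$ and $(1+3\delta)K'$ with at most $n^{Cd}$ facets. Its volume is at most $2e^{3\delta d+h+w}$, where $h$ is the entropy of $X$.

Let $\mathcal H$ consist of $\mathbb R^d$ and all invertible affine images of these polytopes, intersected with slabs $\{|u-u_0|\le w\}$. Membership of a given point in one half-space of an image is a linear inequality in the $d^2+d$ entries of the inverse affine map. So each polytope generates at most $(Cn^{Cd}m)^{d^2+d+2}$ subsets of any $m$ points. Together with the bound on the number of classes, this gives VC dimension at most $V$.

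Now consider $P_\gamma$. Its density is $e^{-u}/\ell(\gamma)$ on its support, so its entropy is $u_0+\ln\ell(\gamma)$, where $u_0$ is its mean of $U$. The ratio of volume to $e^h$ is affine invariant. Using (4.1) for the slab, we obtain $H\in\mathcal H$ with
$$P_\gamma(H^c)\le\zeta,\qquad\mathrm{vol}\,H\le2\ell(\gamma)e^{3\delta d+u_0+w}.$$
A convex body with barycenter at the origin satisfies $-H\subset dH$. Hence $\mathrm{vol}\,H^+\le(1+(d+1)\beta)^d\,\mathrm{vol}\,H\le e^2\,\mathrm{vol}\,H$. Finally, $u\ge u_0-2w$ on $H^+$, so $P(H^+)\le2e^{2+3\delta d+3w}\ell(\gamma)$. ■

### 4.2 The CE Algorithm

Our sampling distributions are $P(\cdot\mid H^+)$, $H\in\mathcal H$. At a sample point $(y,u)\in H$, the log-density is $-u-\ln P(H^+)$. Among sets containing the sample, maximizing the CE objective therefore means minimizing $P(H^+)$. We allow a small fraction of the sample to be trimmed:
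$$\min\{P(H^+):\ H\in\mathcal H\text{ omits at most a fraction }3\zeta\text{ of the sample}\}.\tag{4.2}$$
Any solution within a factor of two of the infimum will do. Solving (4.2) requires no evaluation of $\mathcal M$.

Put $\alpha_j=1/(10n(j+2)^2)$ and $m_j=\lceil C\zeta^{-2}(V+\ln(1/\alpha_j))\rceil$.

**Algorithm 4.1 :**

1. Set $j:=0$, $\gamma_0:=-\infty$ and $G_0:=\mathbb R^d$.
2. Sample from $P(\cdot\mid G_j)$ until $m_j$ points have $\mathcal M\ge\gamma_j$. Let $\gamma_{j+1}$ be the smaller of $x$ and the sample $\beta/8$-quantile of $\mathcal M$ over those points.
3. Sample afresh from $P(\cdot\mid G_j)$ until $m_j$ points have $\mathcal M\ge\gamma_{j+1}$. Solve (4.2) for those points, and set $G_{j+1}:=H^+$.
4. If $\gamma_{j+1}<x$, increase $j$ by one and return to step 2.
5. Let $g$ be the equal mixture of $f$ and the $Y$-marginal of $P(\cdot\mid G_{j+1})$. Return (2.1) with $N_2=\lceil2B/\eta^3\rceil$.

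Since $g\ge f/2$, the estimator is unbiased given any completed first stage. The margin in $H^+$ serves a separate purpose. Mass missed at one level becomes relatively larger at the next, and the margin recovers it before it can accumulate.

## 5 Convergence of the Algorithm

Call a set $G$ *adequate* at level $\gamma$ if
$$P_\gamma(G^c)\le(1-\beta)\eta\qquad\text{and}\qquad P(G)\le B\ell(\gamma).$$
We use the VC inequality in the following form [26]. For a class of dimension $V$, a sample of size $C\zeta^{-2}(V+\ln(1/\alpha))$ estimates all its probabilities within $\zeta$, with probability at least $1-\alpha$.

**Lemma 5.1** *Suppose that $P_\gamma(G^c)\le(1-\beta/2)\eta$. Let $H$ solve (4.2) for $m_j$ independent points from $\nu=P_\gamma(\cdot\mid G)$. Then $H^+$ is adequate at level $\gamma$ with probability at least $1-\alpha_j$.*

**Proof.** Suppose that all sample frequencies over $\mathcal H$ are accurate within $\zeta$. The set in Proposition 4.1 misses $\nu$-mass at most $2\zeta$, so it is feasible. Hence $P(H^+)\le B\ell(\gamma)$. Also $\nu(H^c)\le4\zeta$, so
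$$P_\gamma(H^c)\le(1-\beta/2)\eta+4\zeta=\eta.$$
If $v\notin H^+$ and $v'\in H$, then $(v+\beta v')/(1+\beta)\notin H$. Log-concavity of the measure $P_\gamma$ gives, as in Borell's lemma [6],
$$P_\gamma(H^c)^{1+\beta}\ge P_\gamma((H^+)^c)\,P_\gamma(H)^\beta.$$
Therefore $P_\gamma((H^+)^c)\le\eta\,(\eta/(1-\eta))^\beta\le\eta e^{-3\beta}\le(1-\beta)\eta$. ■

**Lemma 5.2** *If step 5 uses a set $G$ that is adequate at level $x$, then $P(|\hat\ell/\ell-1|>1/n)\le1/(2n)$.*

**Proof.** Adequacy gives $g^*(S)\le\eta+2B\,g(S)$ for every Borel set $S\subset\mathbb R^n$. Take $S=\{g^*>2Bg/\eta\}$. Then $g(S)\le\eta/(2B)$, so $g^*(S)\le2\eta$.

The ratio $\hat\ell/\ell$ is an average of the weights $g^*/g$. The part coming from $S$ has mean at most $2\eta$, and the rest has variance at most $2B/(\eta N_2)\le\eta^2$. Hence $E|\hat\ell/\ell-1|\le5\eta$, and Markov's inequality applies. ■

**Proof of Theorem 2.1.** The set $G_0$ is adequate at $\gamma_0$. Suppose that $G_j$ is adequate at $\gamma_j<x$. Step 2 produces independent points from $\nu=P_{\gamma_j}(\cdot\mid G_j)$. Except with probability $\alpha_j$, their empirical distribution function of $\mathcal M$ is accurate within $\beta/16$. Then
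$$\nu(\mathcal M<\gamma_{j+1})\le\beta/4.\tag{5.1}$$

If $\gamma_{j+1}<x$, then also $\nu(\mathcal M\le\gamma_{j+1})\ge\beta/16$. A level surface of a concave function below its supremum has measure zero. So in that case
$$\ell(\gamma_{j+1})\le(1-\beta/20)\,\ell(\gamma_j).\tag{5.2}$$

With $b=P_{\gamma_j}(G_j^c)$, inequality (5.1) gives
$$P_{\gamma_{j+1}}(G_j^c)\le\frac b{b+(1-b)(1-\beta/4)}\le\frac{(1-\beta)\eta}{1-\beta/4}\le(1-\beta/2)\eta.$$
By Lemma 5.1, $G_{j+1}$ is adequate at $\gamma_{j+1}$ except with probability $\alpha_j$.

In steps 2 and 3, each point is retained with probability at least $(1-\eta)(1-\beta/4)/B\ge1/(2B)$. By Chernoff's bound, each step takes at most $\lceil4Bm_j\rceil$ evaluations, except with probability $e^{-m_j/4}\le\alpha_j$.

The total probability of these exceptions is at most $4\sum_j\alpha_j\le1/(2n)$. Outside them, (5.2) limits the number of rounds to $1+20\beta^{-1}\ln(1/\ell)$. For the stated $k$, both $B$ and $V$ are at most $\exp(C\sqrt n\ln^2n)$. Summing the costs and applying Lemma 5.2 completes the proof. ■

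**Proof of Theorem 2.2.** Take $m_0$ draws from $g^*$, append $U$ to each, solve (4.2), and go to step 5. Apply Lemma 5.1 with $G=\mathbb R^d$, followed by Lemma 5.2. Since $k\le\sqrt n$, we have $\ln B\le C(n/k)\ln n$. ■

## 6 The Lower Bound

The hard events are random polytopes, a device familiar from lower bounds for learning convex sets [16, 22]. Their facets are too numerous to discover, and the undiscovered ones exclude almost every point the procedure may propose.

**Proof of Theorem 2.3.** Let $\mathsf N$ be the standard normal law on $\mathbb R^n$ and $\bar\Phi$ the one-dimensional normal tail. Put
$$p=\bar\Phi(\sqrt k),\qquad D=\frac n{4k},\qquad m=\lfloor D/p\rfloor.$$
Draw $a_1,\dots,a_m$ independently from $\mathsf N$, and define
$$\mathcal M(y)=\min\Big\{1-|y|,\ \min_i\big(\sqrt k-\langle a_i,y\rangle\big)\Big\},\qquad K=\{\mathcal M\ge0\}.$$
Let $\mu$ be $\mathsf N$ conditioned on the unit ball. For $y,y'$ in that ball, put
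$$\Gamma(y)=\{a:\langle a,y\rangle>\sqrt k\},\quad p(y)=\mathsf N(\Gamma(y))\le p,\quad p(y,y')=\mathsf N(\Gamma(y)\cap\Gamma(y')).$$
All $o(1)$ terms below are uniform in $k$ and in the procedure.

*Step 1: the size of the event.* If $\langle y,y'\rangle\le1/2$, then $|y+y'|^2\le3$, so $p(y,y')\le e^{-2k/3}$. Since $p\ge ck^{-1/2}e^{-k/2}$ and $k\ge C\ln n$, we obtain
$$m\,p(y,y')\le e^{-k/8}\quad\text{whenever }\langle y,y'\rangle\le1/2.\tag{6.1}$$
The remaining pairs have $\mu\otimes\mu$-measure at most $e^{-n/8}$, by the spherical cap bound, and they satisfy $m\,p(y,y')\le D$.

The variable $\Xi=\int_K(1-p(y))^{-m}\mu(dy)$ has mean one, and
$$E\Xi^2\le\iint e^{2mp(y,y')}d\mu\,d\mu\le\exp(2e^{-k/8})+e^{2D-n/8}=1+o(1).$$
So, with probability $1-o(1)$,
$$\mu(K)\ge\tfrac12(1-p)^m\ge e^{-2D}.\tag{6.2}$$
On this event, $\ell\ge n^{-n}$, and $g^*\le e^{2D}\mu$ as measures. Moreover, $\mu(|y|<1-1/k)\le e^{1/2-4D}$, so $g^*(|y|<1-1/k)=o(1)$. For $1-1/k\le|y|\le1$, the normal tail asymptotics give $p(y)\ge p/10$, and hence $m\,p(y)\ge D/20$.

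*Step 2: removing the draws.* With probability $1-o(1)$, all $|a_i|\le3\sqrt n$, so $K$ contains the centered ball of radius $1/(3\sqrt n)$. The uniform law on such a body can be sampled within total variation $\xi$ using a number of membership tests polynomial in $n$ and $\ln(1/\xi)$ [25]. Since $f$ varies by a factor at most $e^{1/2}$ on $K$, the same holds for $g^*$.

Take $\xi=e^{-k}$ and use $k\ge C\ln n$. At a change of $o(1)$ in all probabilities, we may assume that the first stage makes only evaluations, exactly $N=\lfloor e^{k/20}\rfloor$ of them, at nonzero points.

*Step 3: what the first stage learns.* At each query $y$, reveal the hitherto hidden $a_i$ with the largest $\langle a_i,y\rangle$. The revealed vectors determine $\mathcal M(y)$, so this only helps the procedure. Each query also excludes a half-space of possible values for the vectors that remain hidden. Let $\mathcal X$ be the union of these half-spaces.

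By induction, given the transcript, the hidden vectors are independent with law $\mathsf N(\cdot\mid\mathcal X^c)$. The $j$th query removes an expected fraction $1/(m-j+2)$ of the remaining region. Thus $E[m\,\mathsf N(\mathcal X)]\le2N$, and $m\,\mathsf N(\mathcal X)\le e^{k/16}$ with probability $1-o(1)$.

When this bound and (6.2) hold, Cauchy–Schwarz in the variable $a$, together with (6.1), gives
$$\begin{aligned}\Big(\int m\,\mathsf N(\mathcal X\cap\Gamma(y))\,dg^*\Big)^2&\le m\,\mathsf N(\mathcal X)\iint m\,p(y,y')\,dg^*dg^*\\&\le e^{k/16}\big(e^{-k/8}+De^{4D-n/8}\big)=o(1).\end{aligned}$$
Define
$$S=\{y:\ |y|\le1,\ m\,\mathsf N(\Gamma(y)\setminus\mathcal X)\ge D/40\}.$$
This set is determined by the transcript. Step 1 and the last estimate show that $E\,g^*(S^c)=o(1)$.

*Step 4: the second stage.* Given the transcript, the points $Y_i$ are independent of the hidden vectors. A point $y\in S$ belongs to $K$ with conditional probability at most
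$$\big(1-\mathsf N(\Gamma(y)\setminus\mathcal X)\big)^{m-N}\le e^{-D/80}.$$
The probability that any $Y_i$ falls in $K\cap S$ is therefore at most $e^{n/(400k)-n/(320k)}=o(1)$. The contribution of points outside $S$ to $\hat\ell/\ell$ has mean at most $E\,g^*(S^c)=o(1)$.

Hence $P(\hat\ell\ge\ell/2)=o(1)$ on average over the $a_i$. Since (6.2) holds with probability $1-o(1)$, some realization has both required properties. ■

The hard bodies can be taken to contain a known ball of inverse polynomial radius. Markov chain integration therefore estimates their probabilities with polynomially many evaluations [25]. The obstruction in Theorem 2.3 is specific to committing to a sampling density.

## 7 Concluding Remarks

For convex rare events with log-concave inputs, a nonparametric family reduces the number of evaluations needed by the CE method to $\exp(n^{1/2+o(1)})$, times a factor nearly linear in $\ln(1/\ell)$. No other family or training criterion, including variance minimization, improves the exponent $1/2$ for two-stage IS.

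Three questions remain. First, the family $\mathcal H$ comes from a covering argument, and we have not bounded the arithmetic needed to construct it or to solve (4.2). It would be valuable to attain the same bound in running time. Second, our guarantee is accuracy with high probability, and we do not know whether the relative *variance* can be made subexponential with subexponential training. Third, a factor $\ln^2n$ separates the two exponents.

## References

[1] Bai, Y., A.B. Dieker and H. Lam (2023). "Curse of dimensionality in rare-event simulation", *Proceedings of the Winter Simulation Conference*.

[2] Bai, Y., Z. Huang, H. Lam and D. Zhao (2021). "Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation", arXiv:2110.12573.

[3] Beh, J., E. Flayac, J. Morio and F. Simatos (2026). "Consistency considerations for rare-event importance sampling", arXiv:2611.10094.

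[4] Bizeul, P. and B. Klartag (2025). "Distances between non-symmetric convex bodies: optimal bounds up to polylog factors", preprint.

[5] Bobkov, S. and M. Madiman (2011). "Concentration of the information in data with log-concave distributions", *Annals of Probability* **39**, 1528–1543.

[6] Borell, C. (1974). "Convex measures on locally convex spaces", *Arkiv för Matematik* **12**, 239–252.

[7] Botev, Z.I., A. Ridder and L. Rojas-Nandayapa (2016). "Semiparametric cross entropy for rare-event simulation", *Journal of Applied Probability* **53**, 633–649.

[8] Caffarelli, L.A. (1992). "The regularity of mappings with a convex potential", *Journal of the American Mathematical Society* **5**, 99–104.

[9] Caffarelli, L.A. (2000). "Monotonicity properties of optimal transportation and the FKG and related inequalities", *Communications in Mathematical Physics* **214**, 547–563.

[10] Chan, J.C.C., P.W. Glynn and D.P. Kroese (2011). "A comparison of cross-entropy and variance minimization strategies", *Journal of Applied Probability* **48A**, 183–194.

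[11] Chan, J.C.C. and D.P. Kroese (2012). "Improved cross-entropy method for estimation", *Statistics and Computing* **22**, 1031–1040.

[12] Chatterjee, S. and P. Diaconis (2018). "The sample size required in importance sampling", *Annals of Applied Probability* **28**, 1099–1135.

[13] Cordero-Erausquin, D. and A. Figalli (2019). "Regularity of monotone transport maps between unbounded domains", *Discrete and Continuous Dynamical Systems* **39**, 7101–7112.

[14] Eldan, R. (2013). "Thin shell implies spectral gap up to polylog via a stochastic localization scheme", *Geometric and Functional Analysis* **23**, 532–569.

[15] Eldan, R. and J. Lehec (2014). "Bounding the norm of a log-concave vector via thin-shell estimates", *Geometric Aspects of Functional Analysis*, Springer.

[16] Goyal, N. and L. Rademacher (2009). "Learning convex bodies is hard", *Proceedings of COLT*.

[17] Hargé, G. (2004). "A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces", *Probability Theory and Related Fields* **130**, 415–440.

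[18] Homem-de-Mello, T. and R.Y. Rubinstein (2002). "Rare event probability estimation for static models via cross-entropy and importance sampling", manuscript.

[19] Klartag, B. (2023). "Logarithmic bounds for isoperimetry and slices of convex sets", *Ars Inveniendi Analytica*, Paper 4.

[20] Klartag, B. and J. Lehec (2025). "Isoperimetric inequalities in high-dimensional convex sets", *Bulletin of the American Mathematical Society* **62**.

[21] Kim, Y.-H. and E. Milman (2012). "A generalization of Caffarelli's contraction theorem via (reverse) heat flow", *Mathematische Annalen* **354**, 827–862.

[22] Klivans, A., R. O'Donnell and R. Servedio (2008). "Learning geometric concepts via Gaussian surface area", *Proceedings of FOCS*.

[23] Kolesnikov, A.V. (2014). "Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures", *Discrete and Continuous Dynamical Systems* **34**, 1511–1532.

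[24] Kur, G., Y. Dagan and A. Rakhlin (2019). "Optimality of maximum likelihood for log-concave density estimation and bounded convex regression", preprint.

[25] Lovász, L. and S. Vempala (2006). "Fast algorithms for logconcave functions: sampling, rounding, integration and optimization", *Proceedings of FOCS*.

[26] Talagrand, M. (1994). "Sharper bounds for Gaussian and empirical processes", *Annals of Probability* **22**, 28–76.

[27] Zhang, P. (1996). "Nonparametric importance sampling", *Journal of the American Statistical Association* **91**, 1245–1253.
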